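# LOWER BOUNDS FOR GOAL-ORIENTED ERROR ESTIMATION IN AN ELLIPTIC OPTIMIZATION PROBLEM WITH CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately estimators of dual weighted residual type can predict the error in a quantity of interest when the control is constrained. The setting is a linear-quadratic problem on the unit square with a nonnegative control, discretized on a uniform mesh of size $h$. The quantity of interest is the integral of the control. An estimator may evaluate $n$ weighted residuals with adaptively chosen weights and then sum arbitrary local contributions that depend on the results. For data in the unit ball of $H^s$, the best worst-case accuracy of a deterministic estimator of this kind has the exact order $\min\{h^2,(n+1)^{-(s+2)/2}\}$, even if strict complementarity is imposed. If $s>1$ and the nearly degenerate set satisfies a measure condition with exponent $\kappa$, one exactly solved dual problem gives the order $h^{2+2\kappa}$. For $\kappa=1,\frac12,\frac14,\frac16,\dots$ and a sufficiently large constant in this condition, no deterministic estimator with fixed $n$ achieves a higher order. With $n$ random dual problems, solved exactly, the root mean square accuracy is $O(h^2n^{-1/2})$ without any such condition.

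**Key words.** optimal control, control constraints, a posteriori error estimates, quantity of interest, lower bounds, strict complementarity

**AMS subject classifications.** 65N15, 65N30, 49M25, 65Y20

## 1. Introduction.

In this paper we ask how many dual problems are needed to estimate the discretization error in one quantity of interest. For a linear-quadratic problem without inequality constraints and a linear quantity of interest, the answer is one: the error depends linearly on the data, and the residuals weighted with the exact dual solution reproduce it. We show that a single pointwise bound on the control changes this answer.

The dual weighted residual method was developed for the cost functional in [1, 2] and for other quantities of interest in [3]. Control constraints are treated in [8, 19]. In [19], Vexler and Wollner derive an error representation for a general quantity of interest. It uses one auxiliary linear-quadratic problem and does not require strict complementarity. The representation contains the exact solution, and it is turned into a computable estimator $\eta_{\rm QI}$ by local postprocessing. One may try to improve $\eta_{\rm QI}$ by using more accurate dual solutions, larger patches, additional local terms, or several dual problems. Our results limit what these modifications can achieve together.

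Two-sided bounds for dual weighted residual estimators are known under saturation assumptions [6]. Particular estimators can be unreliable because of inaccurate weights [14] or a nonlinear functional [7]. The closest result we know that concerns a whole class of estimators is [11]. It shows that locally computable estimators for interface problems cannot be robust in the coefficient contrast. We are not aware of an earlier lower bound on the number of dual problems.

We consider the model problem (2.1), with datum $d$, optimal control $q$, and adjoint state $z$. The error to be estimated is

$$E_h(d)=I(q)-I(q_h),\qquad I(q)=\int_\Omega q\,dx .$$

It is of order $h^2$. Section 4.1 defines the class $\mathcal A_n$ of deterministic estimators that evaluate $n$ weighted residuals and then sum local contributions. No regularity is required of these contributions. Weights that enter only through the final sum are not counted, so $\eta_{\rm QI}$ belongs to $\mathcal A_0$. We obtain three results for sufficiently small $h$.

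First, for all $s\ge0$ and $n\ge0$,

$$\inf_{\eta\in\mathcal A_n}\ \sup_{\|d\|_s\le1}|E_h(d)-\eta(d)|\ \asymp\ \min\{h^2,(n+1)^{-(s+2)/2}\},\tag{1.1}$$

with constants independent of $h$ and $n$ (Theorems 4.2 and 5.3). The order $h^2$ is attained by $\eta=0$. The other order is attained by solving the continuous problem from $n$ Fourier coefficients of $d$. In the worst case, therefore, dual problems gain no more than a constant factor until there are enough of them to replace the finite element computation. The lower bound uses only strictly complementary problems.

Second, let $s>1$ and restrict the data by

$$|\{x\in\Omega:0<|z(x)|\le t\}|\le Mt^\kappa\qquad\forall t>0.\tag{1.2}$$

Then one exactly solved dual problem gives the accuracy $O(h^{2+2\kappa})$ (Theorem 4.1). For $\kappa=0$, $\kappa=1$, and $\kappa=1/(2j)$, and for sufficiently large $M$, this order cannot be improved in $\mathcal A_n$ with any fixed $n$. The same holds if $n$ sums of continuous local contributions may be combined nonlinearly (Theorem 5.4).

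Third, $n$ random dual problems give the root mean square accuracy $O(h^2n^{-1/2})$ on the unit ball of $L^2$ (Theorem 4.3). For small $\varepsilon$, the accuracy $\varepsilon h^2$ thus requires of the order of $(\varepsilon h^2)^{-2/(s+2)}$ deterministic dual problems, whereas $O(\varepsilon^{-2})$ random ones suffice.

The lower bounds are worst-case statements, and the unfavorable datum depends on $h$. This is unavoidable; see Remark 4.3. They do not cover methods that solve a further global problem with the residual as right-hand side. The upper bounds use exact dual solutions, whose cost we do not count.

Several tools come from other areas. Perturbations that are invisible to $n$ functionals are standard in information-based complexity and the theory of widths [15, 16]. The Borsuk–Ulam theorem is used as in [5]. A related loss of uniformity at a kink is known in statistics [10].

Section 2 introduces the problem and section 3 its discretization. Section 4 defines the estimators and proves the upper bounds. Section 5 constructs the two examples that give the lower bounds.

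## 2. Optimization problem.

Let $\Omega=(0,1)^2$, $V=H^1(\Omega)$, and $a(u,\varphi)=(\nabla u,\nabla\varphi)+(u,\varphi)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. For fixed $\alpha>0$ and $d\in L^2(\Omega)$ we consider

$$\begin{cases}\text{Minimize }\ \frac12\|u+d\|^2+\frac\alpha2\|q\|^2,\quad u\in V,\ q\in L^2(\Omega),\ q\ge0,\\ a(u,\varphi)=(q,\varphi)\quad\forall\varphi\in V.\end{cases}\tag{2.1}$$

Thus $-d$ is the desired state.

Functions on $\Omega$ are identified with their even, 2-periodic extensions. For $k\in\mathbb N_0^2$ let $\psi_k=\cos(k_1\pi x_1)\cos(k_2\pi x_2)$ and $\lambda_k=1+\pi^2|k|^2$. The Sobolev space $H^s$ of these extensions carries the norm

$$\|g\|_s^2=\sum_k\lambda_k^s\,(g,\psi_k)^2/\|\psi_k\|^2 .$$

A function is called *smooth* if it belongs to every $H^s$. Constants $c,C>0$ may depend on $\alpha$, $s$, and $\kappa$. They never depend on $h$, and dependence on $n$ is indicated.

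Let $S=(1-\Delta)^{-1}$ be the solution operator of the state equation. It is self-adjoint, $S1=1$, and $(Sg)(x)=(G_x,g)$. The Green function $G_x$ is bounded below by a positive constant and is bounded in $L^2(\Omega)$, both uniformly in $x$. Hence the kernel of $S^2$ satisfies

$$0<b_0\le(G_x,G_{x'})\le b_1\qquad\forall x,x'\in\Omega.\tag{2.2}$$

With $[t]_-=\max(-t,0)$ and $w=Sd$, the optimality system of (2.1) reads

$$z=w+S^2q,\qquad \alpha q=[z]_- .\tag{2.3}$$

Strict complementarity means that $z\ne0$ a.e.

For any $w\in L^2(\Omega)$, system (2.3) has a unique solution $q(w)$. It is the minimizer of $\frac\alpha2\|q\|^2+\frac12\|Sq\|^2+(w,q)$ over $q\ge0$. Strong convexity and $S^2q\ge0$ give

$$\alpha\|q(w)-q(w')\|\le\|w-w'\|,\qquad 0\le\alpha q(w)\le[w]_-,\qquad q(\tau w)=\tau q(w)\quad(\tau>0).\tag{2.4}$$

For a measurable set $A\subset\Omega$, define the dual control $p\in L^2(A)$, extended by zero, and the function $\nu$ by

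$$\alpha p+1_AS^2p=1_A,\qquad \nu=1-S^2p.\tag{2.5}$$

Up to sign, this is the auxiliary problem of [19, section 4.3] with admissible set $L^2(A)$. Testing with $p$ gives $\alpha\|p\|\le|A|^{1/2}$, so that

$$\|\nu-1\|_\infty\le b_1|A|/\alpha.\tag{2.6}$$

**LEMMA 2.1.** *Let $(q,z)$ solve (2.3). Put $r_A(z)=\max(z,0)$ on $A$ and $r_A(z)=[z]_-$ on $\Omega\setminus A$. Then*

$$I(q)=-(p,w)+\alpha^{-1}(\nu,r_A(z)).\tag{2.7}$$

*Proof.* We have $\alpha q=r_A(z)-1_Az$ and $\alpha p=1_A\nu$. Therefore

$$I(q)-(p,S^2q)=(\nu,q)=\alpha^{-1}(\nu,r_A(z))-(p,z).$$

Inserting $z=w+S^2q$ gives (2.7). ∎

## 3. Finite element discretization.

Let $\mathcal T_h$ be the uniform mesh of squares with side $h\le1/40$. The state is discretized in the space $V_h$ of continuous bilinear elements and the control by cellwise constants, as in the computations of [19]. We denote by $i_h$ the nodal interpolation, by $\Pi_h$ the cellwise mean, and by $R_h$ the Ritz projection. For $S_h=R_hS$ we have the standard estimates

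$$\|(S-S_h)g\|+h\|(S-S_h)g\|_\infty\le Ch^2\|g\|.\tag{3.1}$$

The discrete solution is characterized by

$$u_h=S_hq_h,\qquad z_h=S_h(u_h+d),\qquad\alpha q_h=[\Pi_hz_h]_- .\tag{3.2}$$

We also use the postprocessed control $\tilde q=\alpha^{-1}[z_h]_-$ of [12].

Our examples need data for which $S_hd$ has small support. Let $\delta_i^2$ be the central second difference quotient with step $h$ in direction $x_i$, applied at every point $x$. Set

$$\mu_i=1+\tfrac{h^2}6\delta_i^2,\qquad\Lambda_h=-\delta_1^2\mu_2-\delta_2^2\mu_1+\mu_1\mu_2 .$$

Let $M_h$ be convolution with the bilinear hat function, normalized to have integral one. For $l\in\mathbb N_0$ put

$$\omega_l=(1+l^2\pi^2)^{1/2},\qquad\phi_l(x)=\cosh(\omega_l(1-x_1))\cos(l\pi x_2).$$

**LEMMA 3.1.** *Let $\zeta$ be smooth.*

(i) *We have $S_h\Lambda_h\zeta=i_hM_h\zeta$ and $\|\Lambda_h\zeta\|_s\le\|\zeta\|_{s+2}$.*

(ii) *We have $S\Lambda_h\zeta=\zeta+h^2B_h\zeta$, where $\|B_h\zeta\|\le C\|\zeta\|_2$. As $h\to0$, the function $B_h\zeta$ converges in every $H^s$ to a limit $B\zeta$.*

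(iii) *Let $\zeta=f(x_1)\cos(l\pi x_2)$ with $f\in C_c^\infty(0,x^*)$ and $x^*<1$. For small $h$ there is a number $\gamma_{l,h}(f)$ such that $S\Lambda_h\zeta=h^2\gamma_{l,h}(f)\phi_l$ on $\{x_1\ge x^*\}$. As $h\to0$,*

$$\gamma_{l,h}(f)\to\gamma_l(f)=\frac{1+2l^2\pi^2\omega_l^2}{12\,\omega_l\sinh\omega_l}\int_0^1f(t)\cosh(\omega_lt)\,dt.\tag{3.3}$$

*Proof.* By reflection we may work on the periodic mesh, where $h^2\Lambda_h$ is the stencil of $a$. The convolution operators $M_h$ and $\Lambda_h$ commute. For the hat function $\varphi_j$ at a node $x_j$ we therefore obtain

$$(\Lambda_h\zeta,\varphi_j)=h^2(M_h\Lambda_h\zeta)(x_j)=h^2(\Lambda_hM_h\zeta)(x_j)=a(i_hM_h\zeta,\varphi_j).$$

On $\psi_k$, the operator $-\delta_i^2$ has the eigenvalue $4h^{-2}\sin^2(k_i\pi h/2)$, and $\mu_i$ has an eigenvalue in $[\frac13,1]$. Hence $\Lambda_h\psi_k=\lambda_{k,h}\psi_k$ with

$$\tfrac19\le\lambda_{k,h}\le\lambda_k,\qquad|\lambda_{k,h}-\lambda_k|\le Ch^2\lambda_k^2 .$$

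This proves (i) and the bound in (ii). Taylor expansion of $\lambda_{k,h}$ and dominated convergence give the limit

$$B\zeta=\left(-\tfrac1{12}\Delta^2+\tfrac16\Delta-\tfrac16\partial_1^2\partial_2^2\right)S\zeta .$$

In (iii), $S\Lambda_h\zeta$ is a function of $x_1$ times $\cos(l\pi x_2)$. For small $h$ it solves the homogeneous equation on $\{x_1\ge x^*\}$, with a Neumann condition at $x_1=1$. It is therefore a multiple of $\phi_l$ there. On the same set, the one-dimensional Green function gives

$$S\zeta=\frac{\phi_l}{\omega_l\sinh\omega_l}\int_0^1f(t)\cosh(\omega_lt)\,dt.$$

Since $\Delta\phi_l=\phi_l$ and $\partial_1^2\partial_2^2\phi_l=-l^2\pi^2\omega_l^2\phi_l$, formula (3.3) follows. ∎

The next lemma is a variant of the superconvergence result in [12]. On our meshes it needs no assumption on the active set.

**LEMMA 3.2.** *For all $d\in L^2(\Omega)$,*

$$\|q-\tilde q\|+|E_h(d)|\le Ch^2\|d\|.\tag{3.4}$$

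*If $d\in H^s$ with $s>1$, then also $\|z-z_h\|_\infty\le Ch^2\|d\|_s$.*

*Proof.* By homogeneity let $\|d\|\le1$. Comparison with the zero control bounds $q$, $q_h$, $u+d$, and $u_h+d$ in $L^2(\Omega)$.

Let $\hat z=S(u_h+d)$. Let $z^*$ be the piecewise bilinear function on the periodic grid of cell centers whose nodal values are the cell means of $\hat z$. This construction is local and reproduces affine functions, so $\|\hat z-z^*\|\le Ch^2$. Each of its hat functions is nonnegative with integral $h^2$, so $\int|z^*|\le\int|\Pi_h\hat z|$. By (3.1) we have $\|\hat z-z_h\|\le Ch^2$, and hence

$$\int_\Omega|z_h|-\int_\Omega|\Pi_hz_h|\le Ch^2 .$$

Jensen's inequality gives $\Pi_h\tilde q\ge q_h$, and the left-hand side above equals $2\alpha\|\Pi_h\tilde q-q_h\|_{L^1}$. Moreover $\|\nabla\tilde q\|\le\alpha^{-1}\|\nabla z_h\|\le C$. For $\varphi\in H^2$ it follows that

$$|(\tilde q-q_h,\varphi)|\le\|\tilde q-\Pi_h\tilde q\|\,\|\varphi-\Pi_h\varphi\|+Ch^2\|\varphi\|_\infty\le Ch^2\|\varphi\|_2.\tag{3.5}$$

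Together with (3.1), this gives $\|S\tilde q-u_h\|\le Ch^2$.

Consequently $w'=z_h-S^2\tilde q$ satisfies $\|w'-w\|\le Ch^2$. Since $\tilde q=q(w')$, the bound for $q-\tilde q$ follows from (2.4). The bound for $E_h$ then follows from (3.5) with $\varphi=1$. We also obtain $\|u-u_h\|\le Ch^2$.

For the last assertion we may assume $s\le2$. By Lemma 3.1(i), the function $i_hS\psi_k-S_h\psi_k$ is a multiple of $i_h\psi_k$. Its $L^2$-norm is at most $Ch^2$. We have $\|i_h\psi_k\|_\infty=1$. We also have $\|i_h\psi_k\|\ge c$, because the trapezoidal sum of $\cos^2(l\pi t)$ is at least $\frac12$ for every $l$. Hence $\|i_hS\psi_k-S_h\psi_k\|_\infty\le Ch^2$.

The second derivatives of $S\psi_k$ are bounded by one, so $\|(S-S_h)\psi_k\|_\infty\le Ch^2$ for all $k$. For $s>1$ the sum of the moduli of the cosine coefficients of $g$ is at most $C\|g\|_s$. Thus $\|(S-S_h)g\|_\infty\le Ch^2\|g\|_s$. The assertion follows from

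$$z-z_h=(S-S_h)(u+d)+S_h(u-u_h).\qquad∎$$

## 4. A posteriori error estimation.

We first describe the admissible estimators. We then show what can be achieved with one dual problem and with several.

### 4.1. The class of estimators.

Every part of an estimator may use

$$\Gamma_h(d)=(q_h,\ \tilde q,\ \operatorname{sign}\Pi_hz_h)$$

on all of $\Omega$. This determines the discrete state and the discrete inactive, weakly active, and strongly active sets. For $K\in\mathcal T_h$, let $N_K$ be the set of points of $\Omega$ at distance less than $1/10$ from the center of $K$. These patches do not shrink with $h$.

> **Estimator of class $\mathcal A_n$**
>
> 1. For $i=1,\dots,n$, choose a weight $v_i\in L^2(\Omega)$ depending on $\Gamma_h$ and $y_1,\dots,y_{i-1}$, and evaluate $y_i=(d,v_i)$.
> 2. With $y=(y_1,\dots,y_n)$, return
> $$\eta(d)=\sum_{K\in\mathcal T_h}F_K\big(\Gamma_h,\,y,\,d|_{N_K},\,z_h|_{N_K}\big).\tag{4.1}$$

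The rules for choosing the weights and the real-valued functions $F_K$ are arbitrary and may depend on $h$.

For $n\ge1$ we also consider a class $\mathcal N_n$ with the same first step. Here the $F_K$ take values in $\mathbb R^n$ and are $L^2$-continuous in their last two arguments. The estimator returns an arbitrary function of $\Gamma_h$, $y$, and the sum in (4.1).

*Remark 4.1.* The residuals of the state and adjoint equations are

$$\rho_u(v)=(q_h,v)-a(u_h,v),\qquad\rho_z(v)=(u_h+d,v)-a(z_h,v)=(u_h+d,v-R_hv).$$

The first is determined by $\Gamma_h$. The second is determined by $\Gamma_h$ and one evaluation in step 1. Thus step 1 covers $n$ dual problems, solved exactly, each of which may depend on the outcome of the previous ones.

*Remark 4.2.* For (2.1), the discrete auxiliary problem of [19] depends only on $\operatorname{sign}\Pi_hz_h$. Given its solution, every term of $\eta_{\rm QI}$ with patchwise biquadratic interpolation is a sum of local contributions. Hence $\eta_{\rm QI}\in\mathcal A_0$ for small $h$. This remains true if the auxiliary problem for the discrete active sets is solved exactly, if local problems are solved on the $N_K$, or if sums of local residual or oscillation terms are added.

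### 4.2. One dual problem.

Let $p$ and $\nu$ be given by (2.5) with $A=\{z_h<0\}$, and let $v=Sp$. We set

$$\eta_*=-\rho_z(v)-\rho_u(Sv)+(\nu,\tilde q-q_h).$$

**THEOREM 4.1.** *The estimator $\eta_*$ belongs to $\mathcal A_0$ and to $\mathcal N_1$. If $s>1$ and $\|d\|_s\le1$, then*

$$|E_h(d)-\eta_*(d)|\le Ch^2\,|\{0<|z|\le Ch^2\}|.\tag{4.2}$$

*Under (1.2), the right-hand side is at most $CMh^{2+2\kappa}$.*

*Proof.* We have

$$\rho_z(v)+\rho_u(Sv)=(d,v)-(z_h,p)+(q_h,1-\nu),\qquad(z_h,p)=-(\nu,\tilde q).$$

Hence $\eta_*=-(d,v)-I(q_h)$. Since $v$ is determined by $\tilde q$, this expression has the form (4.1). Lemma 2.1 gives

$$E_h-\eta_*=\alpha^{-1}(\nu,r_A(z)).$$

Where $r_A(z)\neq0$, either $z_h<0<z$ or $z<0\le z_h$. At these points $0<r_A(z)=|z|\le|z-z_h|$. Now (2.6) and Lemma 3.2 give (4.2). ∎

*Remark 4.3.* This is the semismoothness argument of [9, 18]. For each fixed $d\in H^s$ with $s>1$, it gives $E_h-\eta_*=o(h^2)$, with or without strict complementarity. A lower bound of order $h^2$ for all estimators must therefore use data that depend on $h$.

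### 4.3. Several dual problems.

We begin with the upper bound in (1.1).

**THEOREM 4.2.** *For $s\ge0$ and $n\ge0$ there is an $\eta\in\mathcal A_n$ such that*

$$|E_h(d)-\eta(d)|\le C\min\{h^2,(n+1)^{-(s+2)/2}\}\,\|d\|_s\qquad\forall d\in H^s.$$

*Proof.* By Lemma 3.2, the first bound holds for $\eta=0$. For the second, take as weights $n$ functions $\psi_k$ with the smallest $\lambda_k$. Let $d_n$ be the orthogonal projection of $d$ onto their span, and return $\eta=I(q(Sd_n))-I(q_h)$. The remaining eigenvalues are at least $c(n+1)$. By (2.4), the error is at most

$$\alpha^{-1}\|S(d-d_n)\|\le C(n+1)^{-(s+2)/2}\|d\|_s.\qquad∎$$

Random dual problems are used in [4, 17] to estimate norms of errors. Here they help with a single scalar quantity. Let $X_1,\dots,X_n$ be independent and uniformly distributed in $\Omega$. The weights $G_{X_i}$ provide the values $w(X_i)$. Define

$$N(x,t)=\alpha^{-1}\big[w(x)+(S^2\tilde q)(x)+t\big]_--\tilde q(x)$$

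and, for $\xi\in L^2(\Omega)$,

$$T_n(\xi)=\xi-\frac1n\sum_{i=1}^nN\big(X_i,(G_{X_i},\xi)\big)\,G_{X_i}.$$

**THEOREM 4.3.** *For $n\ge1$ the map $T_n$ has a unique zero $\xi_n$. Every realization of*

$$\eta_{\rm ran}=\int_\Omega(\tilde q-q_h+\xi_n)\,dx$$

*belongs to $\mathcal A_n$, and for every $d\in L^2(\Omega)$,*

$$\big(\mathbb E\,|E_h(d)-\eta_{\rm ran}(d)|^2\big)^{1/2}\le Ch^2n^{-1/2}\|d\|.$$

*Proof.* The function $N(x,\cdot)$ is Lipschitz continuous and nonincreasing. Hence $T_n$ is Lipschitz continuous and strongly monotone with constant one. It has a unique zero, which for given points $X_i$ is determined by $\tilde q$ and the values $w(X_i)$.

We use the usual stability argument for sample averages; cf. [13]. Let $\xi=S(q-\tilde q)$. By (2.3), we have $N(x,(G_x,\xi))=(q-\tilde q)(x)$. Thus $T_n(\xi)$ is an average of $n$ independent centered random variables. Strong monotonicity and (2.2) give

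$$\mathbb E\|\xi-\xi_n\|^2\le\mathbb E\|T_n(\xi)\|^2\le\frac{b_1}n\|q-\tilde q\|^2 .$$

Since $S1=1$, we have $E_h-\eta_{\rm ran}=\int_\Omega(\xi-\xi_n)\,dx$. The assertion follows from (3.4). ∎

## 5. Examples.

Both examples consist of four data, obtained by making independent changes in two distant regions. The estimator responds additively to the two changes, but the optimal control does not.

The problem is positively homogeneous, and both classes of estimators are invariant under $\eta\mapsto\varepsilon^{-1}\eta(\varepsilon\,\cdot)$. It therefore suffices to construct data with $\|d\|_s\le C$, where $C$ is independent of $h$ and $n$.

**LEMMA 5.1.** *Let $\eta\in\mathcal A_n\cup\mathcal N_n$. Let $d^0$ be a datum with discrete adjoint state $z_h^0$, and let $v_1,\dots,v_n$ be the weights that $\eta$ selects for $d^0$. Let $U_1,U_2\subset\Omega$ have distance at least $1/5$. For $i=1,2$, let $g_i$ range over a set of functions such that*

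(a) *$g_i$ and $S_hg_i$ vanish outside $U_i$;*

(b) *$g_i$ is orthogonal to $v_1,\dots,v_n$;*

(c) *$z_h^0$ and $z_h^0+S_h(g_1+g_2)$ are positive on all cells that meet $U_1\cup U_2$.*

*Then all data $d^0+g_1+g_2$ have the same $\Gamma_h$, the same weights, and the same $y$ as $d^0$. The sum in (4.1) has the form $Y_1(g_1)+Y_2(g_2)$. If $\eta\in\mathcal N_n$, then $Y_1$ is continuous.*

*Proof.* By (a) and (c), adding $S_h(g_1+g_2)$ to $z_h^0$ changes none of $[z_h^0]_-$, $[\Pi_hz_h^0]_-$, and $\operatorname{sign}\Pi_hz_h^0$. Hence the old control and state, together with $z_h^0+S_h(g_1+g_2)$, solve (3.2) for the new datum. In particular $\Gamma_h$ is unchanged. By (b) and induction, the weights and the values $y_i$ are unchanged too.

No $N_K$ meets both $U_1$ and $U_2$. Let $Y_1$ be the sum over the cells for which $N_K$ meets $U_1$, and let $Y_2$ be the remaining sum. ∎

### 5.1. Example 1.

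An oscillation of $w$ may be invisible to many linear functionals, yet its negative part has positive mass. Through $S^2$, this mass reduces the control in distant regions. The following lemma measures the effect.

Fix squares $O_1,O_2$ of equal side at most $1/16$, centered at $(\frac12,\frac18)$ and $(\frac78,\frac18)$. We take them so small that $O=O_1\cup O_2$ satisfies

$$\frac{b_1|O|}\alpha\le\frac{b_0}{4b_1}\le\frac14.\tag{5.1}$$

**LEMMA 5.2.** *Let $W\in L^2(\Omega)$ be nonnegative and vanish on $O$. For $i=1,2$, let $\beta_i$ be supported in $O_i$, with $|\beta_i|\le1$ and with $\beta_i=-1$ on a set of measure at least $e$. Let $q^i=q(W+\beta_i)$ and $q^{12}=q(W+\beta_1+\beta_2)$. Then $q(W)=0$ and*

$$I(q^1)+I(q^2)-I(q^{12})\ge b_0e^2/\alpha^2 .$$

*Proof.* By (2.4), we have $q(W)=0$. The controls $q^1,q^2,q^{12}$ are bounded by $1/\alpha$ and supported in $O_1,O_2,O$, respectively. By (5.1), their images under $S^2$ are at most $\frac14$. The adjoint states $z^i$ and $z^{12}$ are therefore at most $-\frac34$ on $\{\beta_i=-1\}$. In particular,

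$$m_2:=\int_{O_2}q^{12}\,dx\ge\frac{3e}{4\alpha}.$$

Let $\xi=q^1-1_{O_1}q^{12}$. On $O_1$ we have

$$\alpha\xi=\theta\,(z^{12}-z^1),\qquad z^{12}-z^1=S^2(1_{O_2}q^{12})-S^2\xi,$$

where $0\le\theta\le1$ and $\theta=1$ on $\{\beta_1=-1\}$. Hence

$$\alpha\|\xi\|_{L^1}\le b_1|O|\,(m_2+\|\xi\|_{L^1}),$$

and (5.1) gives $b_1\|\xi\|_{L^1}\le b_0m_2/3$. By (2.2),

$$z^{12}-z^1\ge\tfrac23b_0m_2\ge\frac{b_0e}{2\alpha}\quad\text{on }O_1 .$$

Thus $\int\xi\,dx\ge b_0e^2/(2\alpha^2)$. Adding the corresponding inequality for $O_2$ proves the lemma. ∎

**THEOREM 5.3.** *Let $s\ge0$. There are $c,h_0>0$, depending only on $\alpha$ and $s$, with the following property. For all $h\le h_0$, $n\ge0$, and $\eta\in\mathcal A_n$, there is a smooth $d$ with $\|d\|_s\le1$ such that*

$$|E_h(d)-\eta(d)|\ge c\min\{h^2,(n+1)^{-(s+2)/2}\}.$$

*The datum can be chosen so that both the continuous and the discrete problem are strictly complementary.*

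*Proof. Step 1: the base datum.* Fix a nonnegative $f\in C_c^\infty(0,\frac18)$ with integral one, and let

$$\zeta=f(x_1)(1-\cos\pi x_2)\ge0.$$

Formula (3.3) gives $\gamma_0(f)\cosh1<\frac18$ and $\gamma_1(f)>\frac25$. Therefore

$$B\zeta=\gamma_0(f)\phi_0-\gamma_1(f)\phi_1\le-\tfrac18\quad\text{on }R=(\tfrac14,1)\times(0,\tfrac14).$$

Choose $\chi\in C_c^\infty(R)$ with $0\le\chi\le1$ and $\chi=1$ on $O$. With $C_0=\|B\zeta\|_\infty+\frac18$, put

$$W=\zeta+C_0h^2(1-\chi),\qquad d^0=(1-\Delta)W.$$

Then $W\ge0$, $W=0$ on $O$, and $\|d^0\|_s\le C$. Lemma 3.1 and (3.1) give, uniformly on $\Omega$,

$$S_hd^0=i_hM_h\zeta+h^2R_h\big(C_0(1-\chi)-B_h\zeta\big)\ge h^2\big(\tfrac18-o(1)\big).$$

For small $h$ we conclude that

$$q_h^0=0,\qquad z_h^0=S_hd^0\ge h^2/10.\tag{5.2}$$

Let $v_1,\dots,v_n$ be the weights selected for $d^0$.

*Step 2: invisible oscillations.* Fix $\varphi\in C_c^\infty((0,1)^2)$ with $0\le\varphi\le1$ and $\varphi=1$ on a set of measure $\frac12$. Divide $O_i$ into $m^2$ equal squares and place a scaled copy of $\varphi$ in each. Let $\beta_i$ be a linear combination of these copies with coefficients in $[-1,1]$. Then

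$$|\beta_i|\le1,\qquad\|\beta_i\|_2\le Cm^2,\qquad\|\beta_i\|_{s+2}\le Cm^{s+2}.$$

Put $\tau=\min\{h^2/20,\,m^{-s-2}\}$. Let $m_0=\lceil(2n+2)^{1/2}\rceil$, and let $c_1>0$ be a constant to be fixed in Step 3. We distinguish two cases.

- If $m_0h\le c_1$, take $m=m_0$ and $g_i=\tau\Lambda_h\beta_i$. We impose the $n$ conditions $(g_i,v_l)=0$.
- Otherwise take $m=\lceil(2n+2\dim V_h)^{1/2}\rceil\le Cm_0$ and $g_i=\tau(1-\Delta)\beta_i$. We impose the same conditions and, in addition, $S_hg_i=0$.

In both cases there are at most $m^2/2$ homogeneous linear conditions on the coefficients. Consider the section of the cube $[-1,1]^{m^2}$ that they define. An extreme point of this section has at least $m^2/2$ entries of modulus one, since otherwise the remaining entries could be varied in both directions. After a change of sign, at least $m^2/4$ entries equal $-1$. With these coefficients, $\beta_i=-1$ on a set of measure at least $e=|O_1|/8$.

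By Lemma 3.1, in both cases

$$\|g_i\|_s\le C,\qquad\|S_hg_i\|_\infty\le\tau,\qquad\|Sg_i-\tau\beta_i\|\le Cc_1^2\tau .$$

The constant $C$ in the last bound is independent of $c_1$. Moreover, $g_i$ and $S_hg_i$ vanish outside the $2h$-neighborhood of $O_i$ in the maximum norm. These two neighborhoods have distance at least $1/5$.

*Step 3: the mixed difference.* For $i,j\in\{0,1\}$ let $d^{ij}=d^0+ig_1+jg_2$. By (5.2), we have $S_hd^{ij}\ge h^2/20$. Hence all four discrete controls vanish, and all four discrete problems are strictly complementary. Lemma 5.1 gives

$$\eta(d^{10})+\eta(d^{01})-\eta(d^{11})-\eta(d^{00})=0.\tag{5.3}$$

We apply Lemma 5.2 to $W/\tau$ and use (2.4). If $c_1$ is small enough, then

$$E_h(d^{10})+E_h(d^{01})-E_h(d^{11})-E_h(d^{00})\ge\tau\Big(\frac{b_0e^2}{\alpha^2}-Cc_1^2\Big)\ge c\tau.\tag{5.4}$$

One of the four data therefore satisfies $|E_h-\eta|\ge c\tau/4$. Since $m\le C(n+1)^{1/2}$, this is the asserted bound.

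*Step 4: strict complementarity.* Choose a nonzero cosine polynomial $\vartheta$ orthogonal to $v_1,\dots,v_n$, and add $t\vartheta$ to all four data. For small $|t|$ the discrete adjoint states remain positive, so $\Gamma_h$ and the weights do not change. Then (5.3) still holds by Lemma 5.1, and (5.4) holds with $c/2$ in place of $c$ by (2.4).

For a smooth datum $d$ we have $z\in H^4$ and $(1-\Delta)^2z=(1-\Delta)d+q$. Almost everywhere on $\{z=0\}$, the control and all derivatives of $z$ up to order four vanish. Hence $(1-\Delta)d=0$ a.e. on this set.

Since $(1-\Delta)\vartheta\ne0$ a.e., the sets $\{(1-\Delta)(d^{ij}+t\vartheta)=0\}$ for different $t$ are disjoint up to null sets. They have measure zero for all but countably many $t$. We choose a small $t$ that is not exceptional for any of the four data. ∎

*Remark 5.1.* Theorems 4.2 and 5.3 prove (1.1). For $s=0$, any accuracy below a fixed multiple of $h^2$ requires a number of deterministic dual problems that is at least proportional to the number of cells.

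### 5.2. Example 2.

We now show that the order in Theorem 4.1 is sharp. The data are changed in two regions where the constraint is strongly active. The discrete solution changes only in these regions, while the exact adjoint state changes by $O(h^2)$ at a distant free boundary.

**THEOREM 5.4.** *Let $s\ge0$, and let $\kappa=0$, $\kappa=1$, or $\kappa=1/(2j)$ with $j\in\mathbb N$. There is an $M_0$, depending only on $\alpha$, $s$, and $\kappa$, with the following property. For each $n$ there are $c_n,h_n>0$ such that, for all $h\le h_n$ and $\eta\in\mathcal A_n\cup\mathcal N_n$,*

$$|E_h(d)-\eta(d)|\ge c_nh^{2+2\kappa}$$

*for some smooth $d$ that satisfies $\|d\|_s\le1$ and (1.2) with $M=M_0$.*

*Proof. Step 1: the four data.* Let $w^0=P-\delta$ and $d^0=(1-\Delta)w^0$, where $P=P(x_1)$ and $\delta$ are chosen as follows.

- For $\kappa=1/(2j)$, let $P=(1+\cos\pi x_1)^j$ and $\delta=h^2$.
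- For $\kappa=1$, use the same $P$ with $j=1$, and let $\delta=\delta_0$.
- For $\kappa=0$, let $P\ge0$ be smooth, with $P=1$ for $x_1\le\frac58$ and $P=0$ for $x_1\ge\frac34$. Let $\delta=0$.

Here $\delta_0\le\frac18$ is a small constant independent of $n$, and we assume $h^2\le\delta_0$. In all cases $P\ge1$ for $x_1\le\frac12$. Let $q^0,z^0$ be the solution for $d^0$. Since $z^0\ge w^0$, Lemma 3.2 shows that $z_h^0\ge\frac12$ on $\{x_1\le\frac12+h\}$ for small $h$.

Fix nonzero nonnegative functions $f_1\in C_c^\infty(0,\frac18)$ and $f_2\in C_c^\infty(\frac38,\frac12)$. For $\mathbf a\in\mathbb R^{3n+1}$ put

$$g_i(\mathbf a)=\sum_{l=0}^{3n}\frac{a_l}{\gamma_{l,h}(f_i)}\Lambda_h\big(f_i(x_1)\cos l\pi x_2\big),\qquad\phi=\sum_{l=0}^{3n}a_l\phi_l .$$

By (3.3), the denominators are bounded away from zero for $h\le h_n$. Lemma 3.1(iii) gives

$$Sg_1(\mathbf a)=Sg_2(\mathbf a)=h^2\phi\quad\text{on }\Omega_r=\{x_1\ge\tfrac12\}.\tag{5.5}$$

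Choose $\varrho_n>0$, independent of $h$, so small that $|\mathbf a|=\varrho_n$ implies

$$\|g_i\|_s\le1,\qquad\|Sg_i\|_\infty+\|S_hg_i\|_\infty\le\tfrac18,\qquad\|\phi\|_{C^1(\Omega_r)}\le\tfrac1{16}.$$

There is a subspace of dimension $n+1$ on which both $g_1(\mathbf a)$ and $g_2(\mathbf a)$ are orthogonal to the weights selected for $d^0$. We take $\mathbf a$ in its sphere of radius $\varrho_n$ and set

$$d^{\sigma_1\sigma_2}=d^0+\sigma_1g_1(\mathbf a)+\sigma_2g_2(\mathbf a),\qquad\sigma_1,\sigma_2\in\{-1,1\}.$$

By Lemma 3.1(i), Lemma 5.1 applies with $U_1=\{x_1\le\frac18\}$ and $U_2=\{\frac38\le x_1\le\frac12\}$. For $\eta\in\mathcal A_n$ it yields

$$\sum_{\sigma_1,\sigma_2}\sigma_1\sigma_2\,\eta(d^{\sigma_1\sigma_2})=0.\tag{5.6}$$

For $\eta\in\mathcal N_n$ we use the Borsuk–Ulam theorem: a continuous map from the $n$-sphere to $\mathbb R^n$ takes the same value at some pair of antipodal points. We can thus choose $\mathbf a$ with $Y_1(g_1(\mathbf a))=Y_1(-g_1(\mathbf a))$. Then $\eta(d^{\sigma_1\sigma_2})$ does not depend on $\sigma_1$, and (5.6) holds again.

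For all four data, $w\ge\frac12$ outside $\Omega_r$. By (5.5), we have $w=w^0+(\sigma_1+\sigma_2)h^2\phi$ on $\Omega_r$. If $\sigma_1=-\sigma_2$, the control $q^0$ therefore still solves (2.3). Denote the solutions for $\sigma_1=\sigma_2=\pm1$ by $q^\pm,z^\pm$. The four discrete controls agree, so by (5.6) it remains to verify (1.2) and

$$D:=I(q^+)+I(q^-)-2I(q^0)\ge c_nh^{2+2\kappa}.\tag{5.7}$$

*Step 2: the case $\kappa=0$.* Condition (1.2) holds with $M=1$, and $q^0=0$. Integrating the inequality $[w]_-\le\alpha q+S^2q$ gives $\int[w]_-\,dx\le(1+\alpha)I(q)$. Hence

$$(1+\alpha)D\ge2h^2\|\phi\|_{L^1(\{x_1\ge3/4\})}\ge c_nh^2,$$

by equivalence of norms in finite dimensions. From now on let $\kappa>0$.

*Step 3: the measure condition.* Put $\ell=\delta^{1/(2j)}$. In both remaining cases,

$$h^2\le\delta\le\delta_0,\qquad h^2\ell/\delta\asymp h^{2\kappa}.\tag{5.8}$$

On $\Omega_r$ we have $P\asymp(1-x_1)^{2j}$ and $-P'\asymp(1-x_1)^{2j-1}$. By (2.4), the controls $q^0,q^\pm$ are bounded by $2\delta/\alpha$. They are supported in the strip $\Sigma=\{P\le2\delta\}$, whose measure is at most $C\ell$. Thus $\|S^2q\|_{C^1}\le C\|q\|\le C\delta\ell^{1/2}$ for each of them.

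For small $\delta_0$, the adjoint states of $d^0$ and of the four data consequently satisfy

$$\|z-(P-\delta)\|_{C^1(\Omega_r)}\le\delta/4 .$$

Let $Z=\{\delta/2\le P\le3\delta/2\}$. Then $z\ge\delta/4$ to the left of $Z$ and $z\le-\delta/4$ to its right. After decreasing $\delta_0$ if necessary,

$$c\,\delta/\ell\le-\partial_1z\le C\delta/\ell\quad\text{in }Z.\tag{5.9}$$

For $t<\delta/4$ it follows that $|\{|z|\le t\}|\le Ct\ell/\delta$. For $\delta/4\le t<\frac12$, the set $\{|z|\le t\}$ lies in $\{P\le6t\}$ and has measure at most $Ct^{1/(2j)}$. If $\delta=h^2$, both bounds are at most $Ct^{1/(2j)}$. If $\delta=\delta_0$, both are at most $Ct$. For $t\ge\frac12$ we use $|\Omega|=1$. This proves (1.2) with a constant independent of $n$ and $h$.

*Step 4: the second difference.* By uniqueness, $z^0$ depends only on $x_1$. By Step 3 it has exactly one zero $x_1=b$, and this zero lies in $Z$. Let $A=\{z^0<0\}=\{x_1>b\}\subset\Sigma$.

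We may assume $b_1|\Sigma|/\alpha\le\frac15$, so that $\nu\ge\frac12$ by (2.6). Apply Lemma 2.1 to $q^+$, $q^-$, and $q^0$. The linear terms cancel, $r_A(z^0)=0$, and $r_A(z^-)\ge0$. Hence

$$D\ge\frac1{2\alpha}\int_\Omega r_A(z^+)\,dx.$$

For each $x_2$, the function $z^+(\cdot,x_2)$ has exactly one zero, which also lies in $Z$. Between this zero and $b$ we have $r_A(z^+)=|z^+|$. The upper bound in (5.9) therefore gives

$$D\ge c\,\frac\ell\delta\,\|z^+(b,\cdot)\|_{L^2(0,1)}^2.\tag{5.10}$$

To estimate this trace, note that $z^+-z^0=2h^2\phi+S^2(q^+-q^0)$ on $\Omega_r$. The difference $q^+-q^0$ is supported in $\Sigma'=A\cup\{z^+<0\}\subset\Sigma$. Thus

$$\alpha\|q^+-q^0\|_{L^1}\le2h^2\|\phi\|_{L^1(\Sigma')}+b_1|\Sigma|\,\|q^+-q^0\|_{L^1}.$$

Absorbing the last term and using (2.2), we obtain

$$\|S^2(q^+-q^0)\|_\infty\le\frac{h^2}{2|\Sigma|}\|\phi\|_{L^1(\Sigma')}.\tag{5.11}$$

In particular $|z^+-z^0|\le h^2$ on $\Omega_r$. By (5.8) and (5.9), it follows that $\Sigma'\subset\{x_1\ge b-Ch^{2\kappa}\}$.

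Let $\Phi=\|\phi(b,\cdot)\|_{L^2(0,1)}$. Orthogonality of the cosines gives $\Phi\ge\varrho_n/\sqrt2$. Each factor $\cosh(\omega_l(1-x_1))$ decreases in $x_1$, and its logarithmic derivative is bounded in modulus by $\omega_{3n}$. For $h\le h_n$ we therefore have

$$\|\phi(x_1,\cdot)\|_{L^2(0,1)}\le2\Phi\quad\text{for }x_1\ge b-Ch^{2\kappa}.$$

The right-hand side of (5.11) is then at most $h^2\Phi$. Since $z^0(b)=0$,

$$\|z^+(b,\cdot)\|_{L^2(0,1)}\ge2h^2\Phi-h^2\Phi=h^2\Phi .$$

With (5.8) and (5.10), this yields $D\ge c\varrho_n^2h^{2+2\kappa}$, which is (5.7). ∎

*Remark 5.2.* For $s>1$, $M\ge M_0$, the listed values of $\kappa$, and fixed $n$, Theorems 4.1 and 5.4 show that the best worst-case order is exactly $h^{2+2\kappa}$. A single auxiliary problem of the type introduced in [19], solved exactly on the inactive set of $\tilde q$, already attains it. The example for $\kappa=1$ has a regular free boundary, so the limit $h^4$ is present even without degeneracy. We do not claim sharpness for other values of $\kappa$, or for the factor $n^{-1/2}$ in Theorem 4.3.
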